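# THE O.D.E. METHOD FOR ERGODICITY: A BRACKET CRITERION FOR STOCHASTIC APPROXIMATION WITH FINITE NOISE AND ARBITRARY MEAN DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant-stepsize stochastic approximation algorithm driven by a finite Markov chain has no transition density, and in general it does not contract. We show that an ergodic theory in total variation needs neither property. Suppose that the fluid model is stable and that two Lie bracket conditions hold on the chain recurrent set of the mean ODE. Then, for every sufficiently small stepsize, (i) there are finitely many absolutely continuous ergodic invariant laws, each with a square integrable density; (ii) every absolutely continuous initial law converges in total variation to a mixture of them, geometrically fast for a large class of densities; (iii) their number is bounded by a deterministic reachability problem. The ODE may be periodic or chaotic, and the noise may be degenerate. For almost every mean field with a stable fluid model in dimension at least two, one coin toss per step, added to one coordinate, is enough.

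**Key words.** stochastic approximation, ODE method, geometric ergodicity, Lie brackets, absolute continuity, spectral gap

**AMS subject classifications.** 62L20, 60J05, 37H30, 93E15

## 1. Introduction.

We study the recursion

$$X(n+1)=X(n)+\alpha f_{W(n+1)}\big(X(n)\big),\qquad n\ge0,\tag{1.1}$$

in $\mathbb R^d$. Here $\alpha>0$ is constant, and $\{W(n)\}$ is an irreducible aperiodic Markov chain on a finite set $\mathsf W$, with invariant law $\varpi$. This is the usual form of an algorithm that samples from a finite data set or from a finite decision process under a fixed policy. Its mean ODE is

$$\dot x=h(x),\qquad h=\sum_w\varpi(w)f_w.\tag{1.2}$$

Borkar and Meyn [6] showed that stability of such algorithms can be read from the fluid model

$$\dot x=h_\infty(x),\qquad h_\infty(x)=\lim_{r\to\infty}h(rx)/r.\tag{1.3}$$

They went on to deduce geometric ergodicity in a weighted total variation norm from a controllability condition [6, Theorem 2.4]. That step uses a globally attracting equilibrium of (1.2) and a noise law with a density component. The second requirement fails whenever $\mathsf W$ is finite, and the conclusion can then fail too [1].

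Later work replaced the density by contraction or monotonicity and obtained convergence in weaker metrics. This was done for strongly convex minimization [13], for $Q$-learning [29], for a globally stable equilibrium with Hurwitz linearization [20], and for separable nonconvex objectives [24]. For general mean dynamics one has moment bounds [20] and information on limits of invariant laws as $\alpha\to0$ [15]. These do not say whether the algorithm has a steady state that it approaches at a given stepsize. The question matters because algorithms for games, and temporal difference methods with nonlinear approximation, need not have gradient-like mean dynamics.

We give a criterion for such a steady state which allows any dynamics for (1.2) on bounded sets. The density assumption is replaced by conditions on the Lie brackets of the fields $f_w$. Bracket criteria are known for ODEs switched at exponential times [2, 4], where the switching times supply a density. Nothing in (1.1) does so. Indeed, for $d=1$ and $f_\pm(x)=-x\pm1$ the invariant law is a scaled Bernoulli convolution with parameter $1-\alpha$. It is singular for some $\alpha<1/2$ [14] and absolutely continuous for almost all such $\alpha$ [25]. As far as we know, absolute continuity for all small $\alpha$ is open. Our conditions exclude this example, and in return give a statement for every small stepsize.

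The closest methods come from random dynamics. Absolute continuity with finitely many maps has been obtained from transversality [27] and from spectral gaps on Lie groups [7, 21]. DeWitt and Dolgopyat [11] used pseudodifferential operators to prove an essential spectral gap for volume preserving maps. That theory has been extended to small dissipative perturbations [5, 12], and there is a dissipative version under an effective expansion hypothesis [3]. The recursion (1.1) is outside the perturbative regime. Volumes change at rate $\alpha$ per step, while the smoothing we can extract from the noise has order $\alpha^2$ or less.

The main new step is a maximum principle (Lemma 4.6) which removes this imbalance. In a suitable local $L^2$ norm, the cost of volume distortion can be made smaller than any prescribed power of $\alpha$, whatever the mean dynamics. The proof compares noise sequences that agree in a free nilpotent group. The gain then comes from a compactness argument (Lemma 4.7). That argument is a nonlinear relative of Burger's proof of relative property (T) [8], and its hypothesis is of the kind introduced by Furstenberg [16].

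Section 2 states the results, section 3 gives two examples, and section 4 contains the proofs.

## 2. Main results.

The first assumption is the stability condition of [6].

**(A1)** Each $f_w$ is Lipschitz, the limit in (1.3) exists for every $x$, and the origin is asymptotically stable for (1.3).

An *attractor* is a nonempty compact invariant set that is asymptotically stable for (1.2). Call a point transient if it lies in the basin of some attractor but not in that attractor. The remaining points form Conley's *chain recurrent set* $\mathcal R$ [9]. Under (A1) it is compact and nonempty.

For a word $\omega=w_1\cdots w_n$ in $\mathsf W$, write

$$\Phi_\omega=(\mathrm{id}+\alpha f_{w_n})\circ\cdots\circ(\mathrm{id}+\alpha f_{w_1}),\qquad f_\omega=f_{w_1}+\cdots+f_{w_n}.$$

The word is *admissible from* $w$ if the path $w,w_1,\dots,w_n$ has positive probability. Fix a state $o$. A *loop* is a word that is admissible from $o$ and ends at $o$.

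Given loops $a_1,\dots,a_q$ of a common length, put $F_i=f_{a_i}$. Where these fields are smooth, let $\mathfrak L$ be the Lie algebra that they generate. Let $\mathfrak L_1$ be the span of the differences $F_i-F_j$. For $k\ge2$, let $\mathfrak L_k$ be the span of the iterated brackets of length exactly $k$. For i.i.d. noise we take the loops $wo$, $w\in\mathsf W$, and these spaces are then the ones generated by the $f_w$ themselves. Define the matrix Lie algebra

$$\mathfrak g(x)=\{DY(x):Y\in\mathfrak L,\ Y(x)=0\}.$$

We say that a matrix $B$ *preserves* a measure on the unit sphere if the flow $\xi\mapsto e^{sB^T}\xi/|e^{sB^T}\xi|$ does.

**(A2)** The fields $f_w$ are $C^\infty$ on an open set $O\supset\mathcal R$, and the loops can be chosen so that:

(i) for some $k\ge1$, $\{Y(x):Y\in\mathfrak L_k\}=\mathbb R^d$ for all $x\in\mathcal R$;

(ii) for each $x\in\mathcal R$, no probability measure on the sphere is preserved by every $B\in\mathfrak g(x)$.

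Part (i) is a controllability condition. Part (ii) forces $d\ge2$, and in that case it holds whenever $\mathfrak g(x)$ contains the traceless matrices.

### 2.1. Ergodicity.

The pair $(X(n),W(n))$ is a Markov chain on $\mathbb R^d\times\mathsf W$. Let $P$ be its transition operator on functions, and $P_*$ the operator on densities with respect to Lebesgue measure times counting measure. For $p\ge2$, let $\mathcal X\subset L^1\cap L^2$ be the Banach space with norm

$$\|u\|_{\mathcal X}=\sum_{w}\sum_{j\in\mathbb Z^d}(1+|j|)^p\,\|u(\cdot,w)\|_{L^2(j+[0,1]^d)}.$$

It contains Gaussian densities and bounded densities of compact support.

THEOREM 2.1. *Under* (A1) *and* (A2) *there exist $p\ge2$, $N_0<\infty$, and $\alpha^*>0$ such that the following hold for every $0<\alpha\le\alpha^*$.*

(i) *The absolutely continuous invariant laws are the convex combinations of $N$ mutually singular ergodic laws $\pi_1,\dots,\pi_N$, where $1\le N\le N_0$. Each $\pi_j$ has a density in $\mathcal X$.*

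(ii) *If the initial law has a density $u$, then the law at time $n$ converges in total variation to a mixture $\pi^u$ of the $\pi_j$. There are $C_\alpha<\infty$ and $\rho_\alpha<1$ such that, if $u\in\mathcal X$, then*

$$\big|\mathsf E[g(X(n),W(n))]-\pi^u(g)\big|\le C_\alpha\|u\|_{\mathcal X}\,\rho_\alpha^{\,n}\tag{2.1}$$

*for every measurable $g$ with $|g(x,w)|\le1+|x|^2$.*

(iii) *For Lebesgue almost every $X(0)$ and every $W(0)$, the empirical distribution of the chain converges weakly, almost surely, to one of the $\pi_j$.*

The number $N$ is controlled by a deterministic system. Say that $x'$ is *accessible* from $x$ if every neighborhood of $x'$ can be reached from $x$ by following, forward in time, the flows of finitely many fields $f_\omega$ with $\omega$ a loop.

THEOREM 2.2. *Assume* (A1) *and* (A2). *Let $\Xi\subset\mathcal R$ be finite, and suppose that from each point of $\mathcal R$ some point of $\Xi$ is accessible. Then $N\le|\Xi|$ for all small $\alpha$. In particular, $N=1$ if one point of $\mathcal R$ is accessible from all the others.*

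### 2.2. Rate of convergence.

When (1.2) has several attractors, passages between them can be exponentially rare. One therefore cannot expect a polynomial lower bound on $1-\rho_\alpha$. Such a bound does hold for all but finitely many modes.

THEOREM 2.3. *In Theorem* 2.1 *the constants can be chosen, together with an integer $M$ independent of $\alpha$, so that the spectrum of $P_*$ on $\mathcal X$ in the region $|z|>1-\alpha^M$ consists of finitely many eigenvalues of finite algebraic multiplicity.*

### 2.3. The generic case.

Let $\mathcal P$ be the space of polynomial vector fields of degree at most $6(d+1)(d+d^2)+2$, with Lebesgue measure.

THEOREM 2.4. *Let $d\ge2$, and let the noise be i.i.d.*

(i) *Let $h_0$ be smooth and Lipschitz, with an asymptotically stable fluid model. For almost every $Q\in\mathcal P$, the field $h=h_0+e^{-|x|^2}Q$ is such that the recursion*

$$X(n+1)=X(n)+\alpha\big[h(X(n))\pm e_1\big],$$

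*with independent fair signs, satisfies* (A1) *and* (A2).

(ii) *Let smooth fields $f_w$, at least two in number, satisfy* (A1). *For almost every $(Q_1,Q_2)\in\mathcal P^2$, both assumptions hold after $e^{-|x|^2}Q_i$ is added to $f_i$, $i=1,2$.*

The exceptional null sets do not depend on the stepsize.

### 2.4. Limits of the results.

A random initial condition is necessary in Theorem 2.1 (ii), since from a fixed point the law of $X(n)$ has finite support. We do not exclude singular invariant laws, although by (iii) they attract only a null set of initial points. We do not know whether brackets of different lengths may be mixed in (A2)(i). Condition (A2)(ii) cannot be dropped, as section 3.2 shows.

## 3. Examples.

### 3.1. Additive noise and a chaotic ODE.

Let $f_w=h+w$, where the noise is i.i.d. and centered, with finite support and nonsingular covariance. Then $\mathfrak L_1$ consists of the constant fields, so (A2)(i) holds with $k=1$. Bracketing with constants shows that $\mathfrak g(x)$ contains $D\partial^\beta h(x)$ for every multi-index $\beta$.

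Take the Lorenz field, with positive parameters,

$$h(x)=\big(\sigma(x_2-x_1),\ rx_1-x_2-x_1x_3,\ x_1x_2-bx_3\big).$$

It points into all large spheres about $x^\circ=(0,0,\sigma+r)$. Outside a large ball, interpolate smoothly to $x^\circ-x$. This gives (A1) and leaves $h$ unchanged near $\mathcal R$.

The transposes of $D\partial_2h$ and $D\partial_3h$ generate the shears $\xi\mapsto\xi+s\xi_3e_1$ and $\xi\mapsto\xi-s\xi_2e_1$. By Poincaré recurrence, a measure preserved by both is carried by $\pm e_1$. But $Dh(x)^Te_1=(-\sigma,\sigma,0)$ is not parallel to $e_1$. Hence (A2)(ii) holds, and Theorem 2.1 applies for all positive parameters and every such noise law.

### 3.2. A limit cycle.

Identify $\mathbb R^2$ with $\mathbb C$, and let the noise be i.i.d. and uniform on $\{1,2,3,4\}$. For $|z|\ge1/2$ put

$$f_1=iz,\quad f_2=-iz,\quad f_3=(1-|z|)z/|z|,\quad f_4=(2-|z|)z/|z|.$$

For $|z|\le1/4$ put $f_w=z+i^w$, and interpolate with a smooth radial cutoff. Then $h$ is radial, $\mathcal R=\{0\}\cup\{|z|=3/2\}$, and (A1) and (A2)(i) hold with $k=1$.

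The region $|z|\ge1/2$ is absorbing. In it, a step changes $\arg z$ by $0$ or $\pm\arctan\alpha$. If $\alpha=\tan(2\pi/j)$ for a large integer $j$, then $\arg z$ is conserved modulo $2\pi/j$. There are infinitely many disjoint absorbing sets of positive measure, so the conclusion of Theorem 2.1 fails for arbitrarily small $\alpha$.

## 4. Derivations.

Until section 4.6 we assume (A1) and (A2), and $\alpha$ is small. The constants $c,C$, and those implied by $O(\cdot)$, do not depend on $\alpha$. Write $\langle x\rangle=1+|x|$, and let $L$ be a Lipschitz constant for all the $f_w$.

Let $\omega$ be a word of length $t/\alpha$. Then $\Phi_\omega$ and its inverse are Lipschitz with constant $e^{2Lt}$. For small $t$, the discrete Gronwall lemma shows that $\Phi_\omega^{\pm1}-\mathrm{id}$ has size $O(t\langle x\rangle)$ and Lipschitz constant $O(t)$. On compact subsets of $O$, each of its derivatives is $O(t)$. Expansions of maps below hold in this last sense, with all derivatives.

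### 4.1. Stability.

We need a Lyapunov function that is very flat wherever it fails to decrease.

LEMMA 4.1. *The set $\mathcal R$ is compact. For each compact neighborhood $K$ of $\mathcal R$, there are a smooth $\Lambda\ge0$ with $\Lambda-\log\langle x\rangle$ bounded, and a bounded $\Delta\ge0$ with $\inf_{K^c}\Delta>0$, such that for $j\ge1$ and $0<\theta<1$,*

$$\nabla\Lambda\cdot h\le-c\Delta,\qquad\langle x\rangle|\nabla\Lambda|\le C\Delta,\qquad\langle x\rangle^j|\nabla^j\Lambda|\le C_{j,\theta}\Delta^{1-\theta}.\tag{4.1}$$

*Proof.* By Rosier's theorem [23], the asymptotically stable homogeneous system (1.3) has a positive definite homogeneous Lyapunov function which, off the origin, is smooth and has negative derivative. Take it of degree one, and let $\Psi_0$ be its logarithm minus a large constant. The limit in (1.3) is uniform on the unit sphere, so $\nabla\Psi_0\cdot h\le-c$ on $\{\Psi_0\ge0\}$. Thus (1.2) has an attractor with basin $\mathbb R^d$, and the closed set $\mathcal R$ is compact.

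By Wilson's theorem [28], the basin of an attractor carries a smooth proper function $\Psi\ge0$ that vanishes exactly on the attractor and has negative derivative elsewhere. For each $x\notin\mathcal R$, choose such a function with $\Psi(x)>0$ and consider $\log(\Psi/\Psi(x))$. Select finitely many of these logarithms, say $\Psi_1,\Psi_2,\dots$, so that the sets $\{|\Psi_i|<1\}$ cover $\{\Psi_0\le1\}\setminus\operatorname{int}K$. On the compact set $\{|\Psi_i|\le1\}$ we have $\nabla\Psi_i\cdot h\le-c$.

Let $\chi_0$ and $\chi$ vanish near $-\infty$ and have derivatives $e^{-1/s^2}1_{s>0}$ and $e^{-1/(1-s^2)}1_{|s|<1}$. Put

$$\Lambda=\chi_0(\Psi_0)+\sum_{i\ge1}\chi(\Psi_i),\qquad\Delta=\chi_0'(\Psi_0)+\sum_{i\ge1}\chi'(\Psi_i),$$

extending each term by its limiting constant where it is undefined. Every derivative of $\chi'$ is $O((\chi')^{1-\theta})$, and likewise for $\chi_0'$. The chain rule gives (4.1). □

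We use the weight $V=e^{2p\Lambda}$. It satisfies $V\ge1$ and is comparable to $\langle x\rangle^{2p}$.

### 4.2. Gaussian averages.

Let $Z$ be a standard normal vector, with density $\varphi$. Given $0<\ell\le\sqrt\alpha$, let $\gamma_y$ be the law of $y+\ell Z$. For measurable $G\ge0$ put $\bar G(y)=\gamma_y(G)$.

LEMMA 4.2. *For each integer $M\ge1$ there is an integer $J_0\ge1$, depending only on $M$ and $d$, with the following property. Suppose that $\bar G\le V$. Let $\Phi=\Phi_\omega$ for a nonempty word of length $t/\alpha=O(\log(1/\alpha))$.*

(i) *For all $y$, $\gamma_y(G\circ\Phi)\le e^{4dLt}\,\mathsf EV(\Phi y+\sigma Z)$, where $\sigma=\ell(e^{4Lt}-1)^{1/2}=O(t)$.*

(ii) *For each $\beta$, $\ell^{|\beta|}\partial^\beta\bar G=O(1)$ on compact sets.*

(iii) *For $y$ in a compact subset of $O$ there are coefficients $b_\beta=O(t)$ with*

$$\gamma_y(G\circ\Phi)=\bar G(\Phi y)+\sum_{1\le|\beta|\le J_0}b_\beta\,\ell^{|\beta|}\partial^\beta\bar G(\Phi y)+O(\alpha^M).$$

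*The bounds are uniform in $G$ and $\omega$.*

*Proof.* Define $\eta$ by $\Phi^{-1}(\Phi y+\ell z)=y+\ell(z+\eta(z))$. Then

$$\gamma_y(G\circ\Phi)=\int G(\Phi y+\ell z)\,\kappa(z)\,dz,\qquad\kappa=\varphi(z+\eta)\det(I+D\eta).$$

We have $|z+\eta|\ge e^{-2Lt}|z|$, and the determinant is at most $e^{2dLt}$. So $\kappa$ is at most $e^{4dLt}$ times the density of $e^{2Lt}Z$. Writing this Gaussian as a sum of two independent ones gives (i).

In the same way, uniformly for $x$ in a compact set,

$$\int G(x+\ell z)e^{-|z|^2/8}dz=C\,\mathsf E\bar G(x+\sqrt3\,\ell Z)=O(1).\tag{4.2}$$

With $\mathrm{He}_\beta$ the Hermite polynomials, $\ell^{|\beta|}\partial^\beta\bar G(x)=\int G(x+\ell z)\mathrm{He}_\beta(z)\varphi(z)dz$. This proves (ii).

For (iii), note that $|\eta|\le Ct|z|$ and $|D\eta|\le Ct$. Expand the exponential in

$$\kappa/\varphi=\exp(-z\cdot\eta-|\eta|^2/2)\det(I+D\eta)$$

to order $M$. The result is a polynomial in $(z,\eta,D\eta)$ that equals $1$ when $\eta$ and $D\eta$ vanish. The error is at most $Ct^{M+1}\langle z\rangle^Ce^{Ct|z|^2}$.

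Next replace $\eta$ by its Taylor polynomial of degree $2M$, whose coefficients are $O(t)$. This changes $\eta$ and $D\eta$ by at most $C\ell^{2M}\langle z\rangle^{C}$. The bound follows from Taylor's theorem when $\ell|z|$ is below a fixed small constant, and from the Lipschitz bounds otherwise. Therefore

$$\kappa=\varphi\Big(1+\sum_{|\beta|\le J_0}b_\beta\mathrm{He}_\beta\Big)+O(\alpha^M)e^{-|z|^2/8},\qquad b_\beta=O(t).$$

Integration gives $b_0=O(\alpha^M)$, and (4.2) completes the proof. □

### 4.3. Brackets and noise sequences.

LEMMA 4.3. *There are a compact neighborhood $K_1\subset O$ of $\mathcal R$ and fields $Y_1,\dots,Y_r$ with the following properties. Each $Y_i$ is an iterated bracket of length $k_i\ge k$, or a difference of two of the $F_j$ if $k_i=1$. For every $x\in K_1$:*

(i) *the vectors $Y_i(x)$ with $k_i=k$ span $\mathbb R^d$;*

(ii) *no probability measure on the sphere is preserved by all $DY(x)$ with $Y\in\operatorname{span}(Y_i)$ and $Y(x)=0$.*

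*Proof.* Fix $x\in\mathcal R$, and let $\mathfrak g^1=\mathfrak g(x)$ and $\mathfrak g^{j+1}=[\mathfrak g^1,\mathfrak g^j]$. The flows of $\mathfrak g^j$ act on the compact convex set of probabilities preserved by $\mathfrak g^{j+1}$, and they commute there. If this set is nonempty, the Markov–Kakutani theorem gives a probability preserved by $\mathfrak g^j$. By (A2)(ii) and induction, no $\mathfrak g^j$ preserves a probability.

Each matrix in $\mathfrak g^{k+1}$ is $DY(x)$ for a combination $Y$ of brackets of length greater than $k$ that vanishes at $x$. So finitely many fields give (i) and (ii) at $x$.

These fields also work near $x$. This is clear for (i). Suppose that (ii) fails at points $x_n\to x$, with preserved probabilities $\mu_n\to\mu$. By (i), a combination of the fields vanishing at $x$ is a limit of combinations vanishing at $x_n$. Then $\mu$ contradicts (ii) at $x$. Compactness of $\mathcal R$ finishes the proof. □

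We now fix the scales. Let $k'=\max k_i$ and $M=2k'+1$, take $J_0$ from Lemma 4.2, and put

$$\tau=\alpha^{1/(2J_0)},\qquad\ell=\alpha^k/\tau,\qquad J=2J_0M.\tag{4.3}$$

Thus $\alpha^k\ll\ell\le\sqrt\alpha$ and $\tau^J=\alpha^M=o(\ell)$. Below, $\nu$ ranges over the multi-indices in $\mathbb Z_+^r$ with $|\nu|\le J$, and

$$Y^\nu=\sum_{i:\,k_i=k}\nu_iY_i.$$

If $\omega$ is a concatenation of the loops $a_i$, let $\Phi_\omega^{[j]}$ be the map obtained by repeating each of these loops $j$ times.

Brackets are normally generated by commutators, which require inverse maps. The next lemma realizes them with forward steps only. The algebraic fact behind it goes back to Mal'cev [22].

LEMMA 4.4. *There are concatenations $\omega_\nu$ of the loops $a_i$, all of one length and independent of $\alpha$, such that for small $s=j\alpha$,*

$$(\Phi^{[j]}_{\omega_0})^{-1}\circ\Phi^{[j]}_{\omega_\nu}=\mathrm{id}+s^kY^\nu+O(s^{k+1}).$$

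*When $\nu$ is the $i$th unit vector, this map is $\mathrm{id}+s^{k_i}Y_i+O(s^{k_i+1})$.*

*Proof.* Let $\Gamma$ be the free group on $a_1,\dots,a_q$, with lower central series $\Gamma=\Gamma_1\supset\Gamma_2\supset\cdots$. Represent $a_i$ by the map $(\Phi_{a_i})^j=\mathrm{id}+sF_i+O(s^2)$, and products by compositions.

The commutator of $\mathrm{id}+s^aY+O(s^{a+1})$ and $\mathrm{id}+s^bY'+O(s^{b+1})$ is $\mathrm{id}\pm s^{a+b}[Y,Y']+O(s^{a+b+1})$. The same computation without leading terms shows that elements of $\Gamma_a$ act as $\mathrm{id}+O(s^a)$. Hence there are $g_i\in\Gamma$, with exponent sum zero, acting as $\mathrm{id}+s^{k_i}Y_i+O(s^{k_i+1})$. Put $g_\nu=g_1^{\nu_1}\cdots g_r^{\nu_r}$.

Let $S$ be the monoid of positive words in the nilpotent group $\Gamma/\Gamma_{k'+1}$. This group has polynomial growth. So for $a,b\in S$, two different words of equal length in $a$ and $b$ represent the same element. Cancelling their common suffix gives $Sa\cap Sb\ne\emptyset$. Thus $ba^{-1}\in S^{-1}S$, and it follows that the whole group is $S^{-1}S$.

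For any finite set $E$ in the group there is then $v\in S$ with $vE\subset S$. Indeed, suppose that $v$ works for all elements of $E$ but $g$. Write $vg=u^{-1}u'$ with $u,u'\in S$, and replace $v$ by $uv$.

Apply this to $E=\{g_\nu\}$. We obtain positive words with $\omega_0^{-1}\omega_\nu\in g_\nu\Gamma_{k'+1}$. Their exponent sums, and so their lengths, agree. The expansions follow. □

The next proof uses the successive correction idea of the Solovay–Kitaev algorithm [10].

LEMMA 4.5. *There is $\delta_0>0$ such that, for small $\alpha$, the following holds. If $x$ and $x'$ are within $\delta_0$ of the same point of $\mathcal R$, then there are loops $\omega,\omega'$ (possibly empty) of equal length at most $1/\alpha$ with $|\Phi_\omega x-\Phi_{\omega'}x'|\le\ell$.*

*Proof.* Suppose that $\varrho=|x-x'|>\ell$. By Lemma 4.3 (i), some $Y_i$ with $k_i=k$ has a component of absolute value at least $c$ along the line joining the points. Fix a small constant $\theta$. Since $\alpha^k\ll\ell$, we can choose $s=j\alpha$ with $2^{-k}\theta\varrho\le s^k\le\theta\varrho$.

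Let $\nu$ be the $i$th unit vector. Apply $\Phi^{[j]}_{\omega_\nu}$ to the point that $Y_i$ moves toward the other, and apply $\Phi^{[j]}_{\omega_0}$ to the other point. The new distance is at most

$$(1+Cs)(\varrho-cs^k/2+Cs^{k+1})\le(1-c')\varrho,$$

provided that $\delta_0$ is small. Repeat until the distance is at most $\ell$. The values of $s$ sum to $O(\delta_0^{1/k})$. For small $\delta_0$, both points therefore stay in $K_1$, and the total length is at most $1/\alpha$. □

### 4.4. A maximum principle.

Let $K\subset K_1$ be any compact neighborhood of $\mathcal R$ lying within distance $\delta_0/2$ of $\mathcal R$. With $c$ as in (4.1), choose $p$ so that $2p\ge M+1$ and $cp\inf_{K^c}\Delta\ge4dL+2$.

Choose $m_0$ so that the $m_0$-step transition matrix of the noise is positive. Divide time into blocks of length $m_0+|\omega_0|$. Call a block *good* if its $m_0$th letter is $o$ and its remaining letters form one of the $\omega_\nu$. Given the past, each block is good with probability bounded below. So there is $m\asymp\log(1/\alpha)$ such that the first $m$ steps contain a good block with probability at least $1-\alpha^M$. From now on $t=m\alpha$.

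Group the admissible words of length $m$ that contain a good block into *clusters*. Two words are in the same cluster if they differ only in the choice of $\omega_\nu$ in their first good block. Since every $\omega_\nu$ is a loop, the conditional probabilities within a cluster are bounded below by a constant, and all its words end in the same letter. Write $\Phi_\nu$ for the $m$-step maps of a cluster. Conjugating the maps of Lemma 4.4, with $j=1$, by the initial segment gives

$$\Phi_0^{-1}\circ\Phi_\nu=\mathrm{id}+\alpha^k\big(Y^\nu+O(t)\big).\tag{4.4}$$

For the $i$th unit vector, this map is $\mathrm{id}+\alpha^{k_i}(Y_i+O(t))$.

LEMMA 4.6. *Suppose that $G\ge0$ and $\gamma_y(G(\cdot,w))\le V(y)$ for all $y,w$. Then*

$$\gamma_y\big(P^mG(\cdot,w)\big)\le\begin{cases}V(y)+C\alpha^M,&y\in K,\\(1-t)V(y),&y\notin K.\end{cases}$$

*Proof.* For $\theta=1/(4M+1)$ we have $\Delta^{1-\theta}\le\alpha^{-1/4}\Delta+\alpha^M$. So (4.1) gives

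$$\langle y\rangle^j|\nabla^jV(y)|\le C_j\big(\alpha^{-1/4}\Delta(y)+\alpha^M\big)V(y),\qquad j\ge1.\tag{4.5}$$

Let $\Phi$ be the random $m$-step map with $W(0)=w$. Geometric ergodicity of the noise gives

$$\mathsf E[\Phi y-y]=th(y)+O\big((\alpha+t^2)\langle y\rangle\big),$$

and $\alpha+t^2=o(t)$. For $\sigma=O(t)$, expand $V(\Phi y+\sigma Z)$ about $y$ to order $M$ and take expectations. By (4.1), the linear term is at most $(-2cp+o(1))t\Delta V$. By (4.5), the terms of orders $2$ to $M$ total at most $(o(t)\Delta+C\alpha^M)V$. The remainder is $O(t^{M+1})V$, because $|\nabla^{M+1}V(x)|\le C\langle x\rangle^{2p-M-1}$. Hence

$$\mathsf EV(\Phi y+\sigma Z)\le\big(1-cpt\Delta(y)+C\alpha^M\big)V(y).\tag{4.6}$$

For $y\notin K$ the claim follows from Lemma 4.2 (i) and the choice of $p$.

Now let $y\in K$, and fix a cluster with final letter $w'$. Put $H=V-\bar G\ge0$, where $\bar G$ is formed from $G(\cdot,w')$. By (4.4),

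$$y_\nu:=\Phi_\nu y=y_0+\alpha^kv_\nu,\qquad v_\nu=Y^\nu(y)+O(t).$$

Let $\widehat H$ be the conditional mean of $H(y_\nu)$ over the cluster. We show that $\widehat H$ controls the derivatives of $H$.

A polynomial of degree at most $J$ on $\mathbb R^r$ that vanishes at all our multi-indices is zero. By Lemma 4.3 (i), a polynomial $Q$ of degree at most $J$ on $\mathbb R^d$ that vanishes at all $Y^\nu(y)$ is therefore zero. By compactness of $K$, the coefficients of any such $Q$ are bounded by $C\max_\nu|Q(v_\nu)|$.

Take for $Q$ the Taylor polynomial of degree $J$ of $v\mapsto H(y_0+\alpha^kv)$. By Lemma 4.2 (ii), this function has derivatives of order $J+1$ of size $O(\tau^{J+1})$. Because $H\ge0$, we get $\max_\nu|Q(v_\nu)|\le C(\widehat H+\alpha^M)$. Consequently,

$$\ell^{|\beta|}|\partial^\beta H(y_\nu)|\le C\tau^{-J_0}(\widehat H+\alpha^M)=C\alpha^{-1/2}(\widehat H+\alpha^M),\qquad|\beta|\le J_0.$$

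Insert $\bar G=V-H$ in Lemma 4.2 (iii) and average over the cluster. The terms containing $H$ total at most

$$-\widehat H+Ct\alpha^{-1/2}(\widehat H+\alpha^M)\le\alpha^M.$$

By (4.5) and a Taylor expansion about $y$, the terms containing derivatives of $V$ total at most $Ct\ell(\alpha^{-1/4}\Delta(y)+\alpha^M)$. Words with no good block contribute $O(\alpha^M)$, by Lemma 4.2 (i). Therefore

$$\gamma_y(P^mG(\cdot,w))\le\mathsf EV(\Phi y)+o(t)\Delta(y)+C\alpha^M.$$

Now apply (4.6) with $\sigma=0$. □

### 4.5. The spectral gap and ergodicity.

Let $\mathcal A$ be the space of classical pseudodifferential operators of order zero with compactly supported kernels. For a smooth real vector field $Y$, put

$$\delta_YA=(Y\cdot\nabla)^*A+A(Y\cdot\nabla)=[A,Y\cdot\nabla]-(\operatorname{div}Y)A.$$

We use two standard facts. The first is the symbolic calculus [18, section 18.1]. If $A\in\mathcal A$ has principal symbol $a(z,\xi)$, homogeneous of degree zero in $\xi$, then $\delta_YA\in\mathcal A$ has principal symbol

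$$(DY^T\xi)\cdot\nabla_\xi a-\operatorname{div}_z(aY).\tag{4.7}$$

Its $L^2$ operator norm is bounded by a constant times the $C^j$ norm of $Y$ on a fixed ball, for some $j$.

The second is the existence of microlocal defect measures [17, 26]. Suppose that a sequence $u$ converges weakly to zero in $L^2_{\rm loc}$. Then there are a subsequence and a nonnegative Radon measure $\mathfrak m$ on $\mathbb R^d\times S^{d-1}$ such that $(Au,u)\to\int a\,d\mathfrak m$ for all $A\in\mathcal A$.

LEMMA 4.7. *Let $\alpha\to0$ along a sequence, and let $y=y_\alpha\to x\in K$. For $1\le i\le r$ let $S_i=\mathrm{id}+\alpha^{k_i}(Y_i+o(1))$, and put*

$$T_i(z)=\big(S_i(y+\ell z)-y\big)/\ell.$$

*Suppose that $u=u_\alpha$ is bounded in $L^2_{\rm loc}$, and that $u\circ T_i-u=o(\alpha^{k'})$ in $L^2_{\rm loc}$ for each $i$. Then a subsequence of $u$ converges in $L^2_{\rm loc}$ to a constant.*

*Proof.* Write $\epsilon_i=\alpha^{k_i}$, $\tau_i=\epsilon_i/\ell\le\tau$, and $B_i=DY_i(x)$. Then

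$$T_i(z)=z+\tau_iv_i+\epsilon_i\zeta_i(z),$$

where $v_i\to Y_i(x)$, and $\zeta_i(z)\to B_iz$ locally with all derivatives. For a test function $\psi$, a change of variables gives

$$\int(u\circ T_i-u)\psi=-\tau_i\int u\,v_i\cdot\nabla\psi+o(\tau_i).$$

Since the $Y_i(x)$ span $\mathbb R^d$, every weak limit of $u$ is constant. Pass to a subsequence and subtract that constant. Then $u$ converges weakly to zero, with a defect measure $\mathfrak m$. It suffices to show that $\mathfrak m=0$.

*Step 1: an operator expansion.* Write $U_Tu=u\circ T$, and fix $A\in\mathcal A$. We claim that, in operator norm,

$$U_{T_i}^*AU_{T_i}=\sum_{j=0}^J\frac{\tau_i^j}{j!}\delta_{v_i}^jA+\epsilon_i\,\delta_{B_iz}A+o(\epsilon_i).\tag{4.8}$$

We may cut $\zeta_i$ off outside a large ball. Let $U_s$ be composition with $\mathrm{id}+s\zeta_i$. Then

$$\frac d{ds}U_s^*AU_s=U_s^*(\delta_{\zeta^s}A)U_s,\qquad\zeta^s=(I+sD\zeta_i)^{-1}\zeta_i.$$

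Applied to $A$ and to $\delta_{B_iz}A$, this identity gives $U_{\epsilon_i}^*AU_{\epsilon_i}=A+\epsilon_i\delta_{B_iz}A+o(\epsilon_i)$. Now conjugate by the translation $\tau_iv_i$ and use Taylor's formula. The errors are $O(\tau_i^{J+1}+\epsilon_i\tau_i)$. This is $o(\epsilon_i)$ by (4.3), and (4.8) follows.

*Step 2: linearization.* Put $\mathcal Q(A)=(Au,u)$. The hypothesis and (4.8) imply

$$\sum_{j=1}^J\frac{\tau_i^j}{j!}\mathcal Q(\delta_{v_i}^jA)+\epsilon_i\mathcal Q(\delta_{B_iz}A)=o(\epsilon_i).$$

By linearity this holds uniformly on bounded subsets of any finite-dimensional subspace of $\mathcal A$. We may therefore replace $A$ by $b(\tau_i\delta_{v_i})A$, where $b$ is the Taylor polynomial of degree $J$ of $s/(e^s-1)$. The powers $2,\dots,J$ of $\tau_i\delta_{v_i}$ cancel in the sum. Dividing by $\epsilon_i$ leaves

$$\ell^{-1}\mathcal Q(\delta_{v_i}A)+\mathcal Q(\delta_{B_iz}A)\to0.\tag{4.9}$$

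*Step 3: invariance of $\mathfrak m$.* Multiply (4.9) by $\ell$ and use (4.7). Since the $Y_i(x)$ span $\mathbb R^d$, we find that $\int\nabla_za\,d\mathfrak m=0$ for every symbol $a$ with compact support in $z$.

Next let $Y=\sum c_iY_i$ vanish at $x$, and put $B=DY(x)$. By the spanning property there are $c_i^\alpha\to c_i$ with $\sum c_i^\alpha v_i=0$ exactly. Taking this combination in (4.9) gives $\mathcal Q(\delta_{Bz}A)\to0$. The divergence in (4.7) integrates to zero, so

$$\int(B^T\xi)\cdot\nabla_\xi a\,d\mathfrak m=0.$$

Thus, for each test function $\psi\ge0$, the finite measure $\int\psi(z)\,\mathfrak m(dz,\cdot)$ on the sphere is preserved by every such $B$. By Lemma 4.3 (ii) it is zero. □

Define

$$\|g\|^2=\sup_{y,w}\ \gamma_y\big(|g(\cdot,w)|^2\big)/V(y).$$

For fixed $\alpha$ this is an equivalent norm on the dual $\mathcal X^*$. The operator $P_*$ is bounded on $\mathcal X$, because the steps are bi-Lipschitz, and its adjoint is $P$.

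LEMMA 4.8. *Given $R,\varepsilon>0$, there is $\delta>0$ such that the following holds for small $\alpha$. If $\|g\|\le1$ and $\|P^mg\|^2>1-\delta\alpha^{2k'}$, then there are a state $w'$, a point $y'$ within $Ct$ of $K$, and a constant $\kappa$ with $|\kappa|\ge1$, such that*

$$\int_{|z|\le R}|g(y'+\ell z,w')-\kappa|^2dz\le\varepsilon.$$

*Proof.* Otherwise there are counterexamples with $\alpha\to0$ and $\delta\to0$. Choose $y,w$ so that $g^\circ=P^mg(\cdot,w)$ satisfies

$$\gamma_y(|g^\circ|^2)>(1-\delta\alpha^{2k'})V(y).$$

Since $|P^mg|^2\le P^m|g|^2$, Lemma 4.6 forces $y\in K$. It also bounds the variance:

$$\mathsf E\,\gamma_y\big(|g(\Phi\,\cdot,W(m))-g^\circ|^2\big)=\gamma_y\big(P^m|g|^2(\cdot,w)\big)-\gamma_y(|g^\circ|^2)=o(\alpha^{2k'}).$$

Hence there is a cluster, with final letter $w'$, in which $g(\Phi_\nu\,\cdot,w')-g^\circ=o(\alpha^{k'})$ in $L^2(\gamma_y)$ for every $\nu$.

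Put $u(z)=g(\Phi_0(y+\ell z),w')$. The bound $\|g\|\le1$ gives

$$\int_{|z-z_0|\le1}|u|^2dz\le C\langle z_0\rangle^{2p},\qquad z_0\in\mathbb R^d.\tag{4.10}$$

Pass to a subsequence along which $y$ converges. Lemma 4.7 applies with the maps $\Phi_0^{-1}\circ\Phi_\nu$, where $\nu$ runs over the unit vectors. So along a further subsequence $u\to\kappa$ in $L^2_{\rm loc}$, and by (4.10) also in $L^2(\varphi\,dz)$. Since $\int|u|^2\varphi\ge V(y)-o(1)$, we have $|\kappa|\ge1$.

Take $y'=\Phi_0y$. The change of variables $z\mapsto(\Phi_0(y+\ell z)-y')/\ell$ fixes the origin and has bi-Lipschitz constant tending to one. The asserted inequality therefore holds along the subsequence, a contradiction. □

*Proof of Theorem* 2.3. Cover the unit neighborhood of $K$ by finitely many balls of radius $\ell$. Let $\mathcal B\subset\mathcal X^*$ consist of the functions whose integral over each ball vanishes for each $w$. This subspace is closed and has finite codimension.

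Apply Lemma 4.8 with $R=2$ and with $\varepsilon$ less than the volume of the unit ball. No $g\in\mathcal B$ can satisfy its conclusion, so

$$\|P^mg\|\le(1-\delta\alpha^{2k'})^{1/2}\|g\|,\qquad g\in\mathcal B.$$

Let $r_\alpha=(1-\delta\alpha^{2k'})^{1/(2m)}$. For $|z|>r_\alpha$, the operator $z^m-P^m$ is bounded below on $\mathcal B$, and so is its factor $z-P$. Thus $z-P$ is semi-Fredholm throughout a connected region, and it is invertible for large $|z|$. The spectrum in that region consequently consists of isolated eigenvalues of finite algebraic multiplicity [19, section IV.5]. The same holds for $P_*$ by duality. Finally, $r_\alpha<1-\alpha^M$ for small $\alpha$. □

*Proof of Theorems* 2.1 *and* 2.2. Call $g$ a *phase* with multiplier $\lambda$, where $|\lambda|=1$, if $|g|$ is the indicator of a set $A$ of positive measure and

$$g(x+\alpha f_{w'}(x),w')=\lambda g(x,w)$$

for almost every $(x,w)\in A$ and every possible transition $w\to w'$.

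*Step 1: patches.* A phase satisfies $|P^mg|\ge|g|$, so Lemma 4.8 applies to $g/\|g\|$. By Chebyshev's inequality there are a state $w$, a point $y$ within $Ct$ of $K$, and a set $E$ such that $|g/\|g\|-\kappa|\le1/10$ on $E\times\{w\}$. The set $E$ contains the ball of radius $R\ell$ about $y$, except for measure at most $100\varepsilon\ell^d$. Since $|\kappa|\ge1$ and $\|g\|\le1$, we have $E\times\{w\}\subset A$, and $g$ oscillates by at most $1/5$ there. We call $E$ a *patch* with center $y$ and state $w$.

Given $T$, take $R=2e^{2LT}$ and $\varepsilon$ small. If $E,E'$ are patches with centers $y,y'$, and $\omega,\omega'$ have length at most $T/\alpha$, then

$$|\Phi_\omega y-\Phi_{\omega'}y'|\le\ell\quad\Longrightarrow\quad\operatorname{Leb}(\Phi_\omega E\cap\Phi_{\omega'}E')>0.\tag{4.11}$$

Indeed, each image contains the ball of radius $\ell$ about $\Phi_\omega y$, except for measure at most $100\varepsilon e^{2dLT}\ell^d$.

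*Step 2: aperiodicity.* Take a patch of a phase $g$, with $T=2$. From its state, go to $o$ along two admissible words, of lengths $m_0$ and $m_0+1$. Continue with the loops of Lemma 4.5. By (4.11), there are $x,x'\in E$ and an integer $j$ with $\lambda^jg(x,w)=\lambda^{j+1}g(x',w)$. Hence $|\lambda-1|\le1/5$. Every positive power of $g$ is a phase, so every positive power of $\lambda$ satisfies this inequality. Thus $\lambda=1$.

Suppose now that $P_*u=\lambda u$ with $|\lambda|=1$ and $u\ne0$. Put $g=\bar u/|u|$ on $\{u\ne0\}$ and $g=0$ elsewhere, where the bar denotes complex conjugation. Then $\int(Pg)u=\lambda\int|u|$, which forces $Pg=\lambda g$ on $\{u\ne0\}$. By strict convexity of the disc, $g$ is a phase. So $\lambda=1$.

*Step 3: the decomposition.* The operator $P_*$ is a contraction of $L^1$. On $\mathcal X$ it therefore has no eigenvalue outside the closed unit disc, and no Jordan block at $1$. Since $P1=1$, the point $1$ is in the spectrum. With Theorem 2.3 and Step 2, this gives

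$$P_*^n=\Pi+O(\rho_\alpha^n)\quad\text{on }\mathcal X$$

for each fixed $\alpha$, where $\Pi$ projects onto the nonzero finite-dimensional space of fixed vectors.

If $u$ is fixed, then $|u|\le P_*|u|$, and equality holds because the integrals agree. The real fixed vectors thus form a finite-dimensional lattice. It has a basis of probability densities $u_1,\dots,u_N$ carried by disjoint sets $A_j=\{u_j>0\}$. Let $\pi_j$ be the corresponding laws.

Since $\mathcal X$ is dense in $L^1$, for every $u\in L^1$ the sequence $P_*^nu$ converges in $L^1$ to an element of the span of the $u_j$. This identifies all invariant densities and proves (ii). An invariant law that is absolutely continuous with respect to $\pi_j$ must equal $\pi_j$, so $\pi_j$ is ergodic.

Each $A_j$ is absorbing up to null sets. Start the chain from an everywhere positive density. By (ii), it almost surely enters some $A_j$. Conditional on entry into $A_j$ at a given time, its law is absolutely continuous with respect to $\pi_j$. Birkhoff's theorem, applied to a countable convergence-determining family, and Fubini's theorem give (iii).

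*Step 4: counting.* Let $\Xi\subset\mathcal R$ be a finite set with the following property: from every point of $\mathcal R$, some composition of loop flows ends at distance less than $\delta_0/2$ from $\Xi$. The set in Theorem 2.2 has this property. So does any $\delta_0/3$-net of $\mathcal R$.

By compactness, finitely many compositions serve for all starting points in a neighborhood of $\mathcal R$. Choose $K$ inside that neighborhood. This may change $p$ and $\alpha^*$, but it does not change $N$, which counts the absolutely continuous ergodic laws. For a loop $\omega$, the iterate $(\Phi_\omega)^{\lfloor s/\alpha\rfloor}$ converges locally uniformly to the time-$s$ flow of $f_\omega$. The chosen compositions are therefore approximated by loops of length $O(1/\alpha)$.

Each indicator $1_{A_j}$ is a phase, and so has a patch, for which we take $T$ large. An admissible word of length $O(1/\alpha)$, ending at $o$, carries its center to within $\delta_0$ of a point of $\Xi$. Suppose that two indices $i\ne j$ lead to the same point. Lemma 4.5 and (4.11) then show that $A_i\cap A_j$ has positive measure, which is impossible. Hence $N\le|\Xi|$. This proves Theorem 2.2, and the size of a net gives $N_0$. □

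### 4.6. Genericity.

*Proof of Theorem* 2.4. The perturbations are bounded and Lipschitz, so (A1) is preserved. Let $n=(d+1)(d+d^2)$ and $k=6n+2$. We show that, for almost every perturbation and all $x$, the pairs $(Y(x),DY(x))$ with $Y\in\mathfrak L_k$ span $\mathbb R^{d+d^2}$. This gives (A2)(i). It also shows that $\mathfrak g(x)$ contains every matrix, which gives (A2)(ii).

(i) The fields $h$ and $e_1$ lie in the span of $h\pm e_1$. So $\mathfrak L_k$ contains the $n$ fields

$$[\partial_1^{\,3i}h,\ \partial_1^{\,6n-3i}h],\qquad0\le i<n.$$

The 1-jet of a bracket $[g,g']$ is a polynomial function of the 2-jets of $g$ and $g'$. This function is onto, as one sees by taking $g=e_1$. The 2-jets of the $2n$ derivatives above involve disjoint sets of coordinates of the $k$-jet of $h$.

Split the brackets into $d+1$ groups of $d+d^2$ each. The determinants of the 1-jets in the groups are nonzero polynomials in disjoint sets of variables. Spanning can fail only if all of them vanish. The failing $k$-jets thus lie in an algebraic set of codimension at least $d+1$.

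For each $x$, the map from $Q$ to the $k$-jet of $h$ at $x$ is an affine isomorphism, depending smoothly on $x$. The failing pairs $(x,Q)$ therefore lie in finitely many manifolds of dimension less than $\dim\mathcal P$. Their projection to $\mathcal P$ is null.

(ii) The failing pairs of $k$-jets of $(f_1,f_2)$ form an algebraic set. If $f_1(x)\ne0$, choose coordinates in which $f_1=e_1$. This change acts linearly and invertibly on jets, so by (i) the failing jets of $f_2$ have codimension at least $d+1$. The same holds with the indices exchanged. The pairs with $f_1(x)=f_2(x)=0$ have codimension $2d\ge d+1$. The projection argument in (i) now applies. □
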